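# A CLASSIFICATION OF ROBUST COUNTERPARTS WITH SURROGATE DUALITY IN QUASICONVEX VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which robust counterparts of an uncertain quasiconvex vector optimization problem have surrogate duality. The objective is continuous, depends on a parameter in a compact set, and is quasiconvex with respect to a solid, pointed, closed convex cone $C\subset\mathbb R^n$. A counterpart is given by a strict order on compact outcome sets satisfying three axioms of worst-case weak efficiency. For each $k$, we characterize the orders for which $k$ surrogate constraints always certify optimality under the closed cone constraint qualification. If $C$ is polyhedral, there is exactly one such order, and for $C=\mathbb R^n_+$ it is the objective-wise worst case. Every other order then requires $2^N$ surrogate constraints for some problems in $N+1$ variables, and has a coNP-hard optimality test. For every $C$, we find the counterpart with the largest solution set among those with surrogate duality. For Lorentz cones of dimension at least three and for positive semidefinite cones, it is the convex hull counterpart.

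2020 *Mathematics Subject Classification.* 90C17, 90C26, 90C29, 90C46, 26B25.

*Key words and phrases.* Robust counterpart, quasiconvex vector optimization, surrogate duality, set relation, scalarization.

## 1. Introduction

Robust optimization evaluates a decision by its worst case. For a real-valued objective, this principle determines the robust counterpart. For a vector-valued objective $f(x,u)$, a decision $x$ produces a set $f(x,\mathcal U)$ of outcomes, and one has to decide when one such set is better than another. Several answers are in use. The set-based counterpart [8] uses the upper set relation of set optimization [15]. The hull-based counterpart [3] first passes to convex hulls. The point-based counterpart [9, 16] replaces each component by its worst value. See [12] for these and other concepts, and for the inclusions between their solution sets.

In quasiconvex optimization, optimality is certified by surrogate duality, which aggregates the constraints into one inequality [17, 20, 22]. Suzuki and Kuroiwa [21] proved surrogate duality for uncertain vector problems, and showed that a closed cone condition on the constraints is necessary and sufficient for it. When the objective is uncertain, they use the cone $\mathbb R^n_+$ and the point-based counterpart. They observe that their scalarization does not characterize the set-based solutions, and they leave open which counterpart is the suitable one. To our knowledge, existing duality theorems treat counterparts one at a time, and no result says which counterparts can have such a theorem.

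We answer this question for every solid, pointed, closed convex cone $C\subset\mathbb R^n$. The objectives are continuous and $C$-quasiconvex in $x$, the set $\mathcal U$ is compact, and the constraints satisfy the closed cone condition. We consider all *robust orders*. These are the strict partial orders on compact sets which are compatible with the upper set relation, are stable under small perturbations, and give weak efficiency when there is no uncertainty (Definition 4.1).

Let $\Sigma$ be a compact base of the positive polar cone of $C$, and $E$ the closure of its set of extreme points. The answer is governed by the set
$$Q=\{\ell\in\Sigma\mid \ell\in\operatorname{conv}(E\cap H)\text{ for every linear hyperplane }H\ni\ell\}.$$
Write $A\prec_Q B$ if the worst value of each $\ell\in Q$ is smaller on $A$ than on $B$. Our results are as follows.

1. A robust order has duality with $k$ surrogate constraints if and only if improving on a given outcome set means meeting one of $k$ systems of upper bounds on the functionals in $Q$ (Theorem 4.7).
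2. The order $\prec_Q$ has duality with one surrogate constraint. Any robust order which does not contain $\prec_Q$ requires $2^N$ surrogate constraints for some problems with $N+1$ variables and $N+O(1)$ scenarios. Its optimality test is coNP-hard (Theorems 4.6 and 5.1).
3. The robust order with surrogate duality is unique if and only if $Q=E$. This holds for all polyhedral cones. For $\mathbb R^n_+$, the point-based counterpart is therefore the only possible choice (Corollary 4.8).
4. The hull-based counterpart has surrogate duality if and only if every edge of $\Sigma$ lies in $E$. For $n\ge2$, the set-based counterpart never has it (Proposition 3.5 and Corollary 4.8).

The geometric basis is Theorem 3.3, which describes the closed sets whose preimages under all $C$-quasiconvex functions are convex. It builds on the characterization of $C$-quasiconvexity by Benoist, Borwein and Popovici [2].

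Section 2 fixes the setting. Section 3 studies the set $Q$, and Section 4 proves the classification. Section 5 treats computational complexity and gives examples.

## 2. Preliminaries

The constraints are those of [21]. Throughout, $X$ and $Y$ denote locally convex Hausdorff spaces, $S\subset X$ is closed and convex, and $K\subset Y$ is a solid, pointed, closed convex cone with positive polar $K^+$. The set $\mathcal V$ is nonempty, and $g:X\times\mathcal V\to Y$ is continuous and $K$-convex in its first variable. Put
$$F=\{x\in S\mid \forall v\in\mathcal V,\ g(x,v)\in-K\},\qquad F_{(v,\lambda)}=\{x\in S\mid\lambda\circ g(x,v)\le0\}$$
for $(v,\lambda)\in\mathcal V\times K^+$, and assume $F\neq\emptyset$. We use the following constraint qualification.

**(CQ)** If $x^*\in X^*$, $\alpha\in\mathbb R$ and $\langle x^*,\cdot\rangle\le\alpha$ on $F$, then the same inequality holds on some $F_{(v,\lambda)}$.

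**Theorem 2.1** (a reformulation of [21, Theorem 3.4]). *Condition (CQ) holds if and only if the robust characteristic cone*
$$\bigcup_{v\in\mathcal V,\lambda\in K^+}\operatorname{cl}\{\operatorname{cone}\operatorname{epi}(\lambda\circ g(\cdot,v))^*+\operatorname{epi}\delta_S^*\}$$
*is $w^*$-closed and convex.*

We call the constraints *linear* if $X=S=\mathbb R^d$, $K=\mathbb R^m_+$, $\mathcal V$ is a singleton and $g$ is affine. Every nonempty polyhedron $F$ arises in this way. For linear constraints, (CQ) holds by Farkas' lemma, and
$$\text{the complement of each }F_{(v,\lambda)}\text{ is convex and disjoint from }F.\tag{2.1}$$

Let $C\subset\mathbb R^n$ be a solid, pointed, closed convex cone, and write $a\le_C b$ for $b-a\in C$. Fix $e\in\operatorname{int}C$ with rational coordinates. The set
$$\Sigma=\{\ell\in C^+\mid\langle\ell,e\rangle=1\}$$
is compact and convex. Let $E$ be the closure of its set of extreme points. Then $z\in C$ if and only if $\langle\ell,z\rangle\ge0$ for all $\ell\in E$, and strict inequalities characterize $\operatorname{int}C$.

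Let $\mathcal K$ be the family of nonempty compact subsets of $\mathbb R^n$, and put $h_A(\ell)=\max_{a\in A}\langle\ell,a\rangle$ for $A\in\mathcal K$. We write $A\le^uB$ if $A\subset B-C$, and $A<^uB$ if $A\subset B-\operatorname{int}C$.

**Lemma 2.2.** *Let $\ell$ be an extreme point of $\Sigma$, $B\in\mathcal K$ and $\varepsilon>0$. There is $y\in\mathbb R^n$ with $B\subset y-C$ and $\langle\ell,y\rangle<h_B(\ell)+\varepsilon$.*

*Proof.* The convex hull of $\{(m,h_B(m))\mid m\in\Sigma\}$ is compact. Since $\ell$ is extreme, it does not contain $(\ell,h_B(\ell)+\varepsilon)$. By separation, there are $w\in\mathbb R^n$ and $\alpha,c\in\mathbb R$ with
$$\langle m,w\rangle+\alpha h_B(m)\le c<\langle\ell,w\rangle+\alpha(h_B(\ell)+\varepsilon)\qquad(m\in\Sigma).$$
Taking $m=\ell$ gives $\alpha>0$, so we may assume $\alpha=1$. The point $y=ce-w$ has both properties. □

A function $f:X\to\mathbb R^n$ is *$C$-quasiconvex* if $\{x\mid f(x)\le_Cy\}$ is convex for every $y$. For $a,b\in\mathbb R^n$, put
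$$I(a,b)=\{z\mid\forall m\in E,\ \langle m,z\rangle\le\max\{\langle m,a\rangle,\langle m,b\rangle\}\}.$$
By Lemma 2.2, $I(a,b)$ consists of the points lying below all common upper bounds of $a$ and $b$. This gives the following known result.

**Theorem 2.3** ([2]). *A function $f$ is $C$-quasiconvex if and only if $f(x)\in I(f(x_1),f(x_2))$ whenever $x\in[x_1,x_2]$, that is, if and only if $m\circ f$ is quasiconvex for every $m\in E$.*

We use two kinds of $C$-quasiconvex functions.

- The first is $x\mapsto w+\rho(\langle x^*,x\rangle)e$, where $\rho$ is monotone.
- For the second, let $z\in I(a,b)$ and $0<\theta<1/2$. Let $p_\theta:\mathbb R\to\mathbb R^n$ be the continuous path which equals $a$ on $(-\infty,0]$, $z$ on $[\theta,1-\theta]$ and $b$ on $[1,\infty)$, and is affine on the two remaining intervals. For $m\in E$, the function $m\circ p_\theta$ is monotone, or first nonincreasing and then nondecreasing. Hence $p_\theta$ is $C$-quasiconvex.

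We also put $\kappa(t)=\max\{0,\min\{1,2-2t\}\}$. Thus $\kappa=1$ on $(-\infty,1/2]$ and $\kappa=0$ on $[1,\infty)$.

## 3. Scalarizations which preserve quasiconvexity

Write $y^\perp=\{m\mid\langle m,y\rangle=0\}$.

**Definition 3.1.** $Q$ is the set of all $\ell\in\Sigma$ such that $\ell\in\operatorname{conv}(E\cap y^\perp)$ for every $y\in\ell^\perp$.

**Theorem 3.2.** *For $\ell\in\Sigma$, the following are equivalent:*

(i) *$\ell\in Q$;*

(ii) *$\langle\ell,z\rangle\le\max\{\langle\ell,a\rangle,\langle\ell,b\rangle\}$ whenever $z\in I(a,b)$;*

(iii) *$\ell\circ f$ is quasiconvex for every $C$-quasiconvex function $f$.*

*In particular, $Q$ is compact and $E\subset Q\subset\Sigma$.*

*Proof.* Theorem 2.3 shows that (ii) implies (iii), and the paths $p_\theta$ give the converse.

Assume (i), and suppose that $z\in I(a,b)$ violates (ii). Let $y_1$ and $y_2$ be the positive multiples of $z-a$ and $z-b$ with $\langle\ell,y_1\rangle=\langle\ell,y_2\rangle=1$. Then $\ell\in\operatorname{conv}(E\cap(y_1-y_2)^\perp)$. Hence some $m\in E$ satisfies $\langle m,y_1\rangle=\langle m,y_2\rangle>0$, which contradicts $z\in I(a,b)$.

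Conversely, let $y\in\ell^\perp$ and $\ell\notin\operatorname{conv}(E\cap y^\perp)$. By separation and the addition of a multiple of $e$, we find $z$ with $\langle\ell,z\rangle>0$ and $\langle m,z\rangle<0$ for all $m\in E\cap y^\perp$. By compactness, there is $R>0$ with $\langle m,z\rangle\le R|\langle m,y\rangle|$ for all $m\in E$. Then $z\in I(Ry,-Ry)$, and (ii) fails.

The last assertion follows from (ii). □

We call $D\subset\mathbb R^n$ *stable* if $I(a,b)\subset D$ for all $a,b\in D$. By Theorem 2.3 and the paths $p_\theta$, this holds exactly when $f^{-1}(D)$ is convex for every continuous $C$-quasiconvex $f$. A stable set is convex and satisfies $D-C=D$.

Stability involves only two points at a time. The next theorem shows that it nevertheless forces a global description by the functionals in $Q$.

**Theorem 3.3.** *Let $D$ be a nonempty stable set, and suppose that $\langle\ell,z\rangle\le\sup_{w\in D}\langle\ell,w\rangle$ for all $\ell\in Q$. Then $z-\delta e\in D$ for every $\delta>0$. Consequently, a closed set is stable if and only if it is an intersection of half-spaces $\{w\mid\langle\ell,w\rangle\le t\}$ with $\ell\in Q$.*

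*Proof.* We may assume $D\ne\mathbb R^n$. Consider the Gerth–Weidner functional [10]
$$\varphi(w)=\inf\{t\in\mathbb R\mid w-te\in D\}.$$
Since $D$ is convex and $D-C=D$, the function $\varphi$ is finite, convex and $C$-monotone. It satisfies $\varphi(w+te)=\varphi(w)+t$ and $\{\varphi<0\}\subset D\subset\{\varphi\le0\}$. Stability gives
$$\varphi(w)\le\max\{\varphi(a),\varphi(b)\}\qquad(w\in I(a,b)).\tag{3.1}$$

Let $y$ be a point of differentiability of $\varphi$, and $\ell=\nabla\varphi(y)$. Monotonicity and the translation property give $\ell\in\Sigma$. If $w\in I(a,b)$ and $s>0$, then $y+sw\in I(y+sa,y+sb)$. Apply (3.1) to these points, subtract $\varphi(y)$, divide by $s$, and let $s\downarrow0$. We obtain condition (ii) of Theorem 3.2. Thus $\ell\in Q$.

For $w\in D$, convexity gives $\varphi(y)+\langle\ell,w-y\rangle\le\varphi(w)\le0$. By the assumption on $z$, it follows that
$$\varphi(y)+\langle\nabla\varphi(y),z-y\rangle\le0.$$
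Points of differentiability are dense [19, Theorem 25.5], and the gradients lie in the compact set $\Sigma$. Letting $y\to z$, we obtain $\varphi(z)\le0$. Hence $z-\delta e\in D$.

The last assertion follows, because the half-spaces in question are stable by Theorem 3.2. □

**Corollary 3.4.** *Let $\varphi:\mathbb R^n\to\mathbb R$ be lower semicontinuous. Then $\varphi\circ f$ is quasiconvex for every continuous $C$-quasiconvex $f$ if and only if*
$$\varphi(z)=\sup_{\ell\in Q}\varphi_\ell(\langle\ell,z\rangle)$$
*for some nondecreasing functions $\varphi_\ell:\mathbb R\to[-\infty,\infty]$.*

*Proof.* Sufficiency follows from Theorem 3.2. For necessity, put $\varphi_\ell(t)=\inf\{\varphi(w)\mid\langle\ell,w\rangle\ge t\}$. Clearly $\varphi_\ell(\langle\ell,z\rangle)\le\varphi(z)$. If $\tau<\varphi(z)$, then $\{\varphi\le\tau\}$ is closed and stable and does not contain $z$. By Theorem 3.3, some $\ell\in Q$ is smaller than $\langle\ell,z\rangle$ on this set. Hence $\varphi_\ell(\langle\ell,z\rangle)\ge\tau$. □

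We now compute $Q$ in the two extreme cases.

**Proposition 3.5.**

(i) *If $C$ is polyhedral, then $Q=E$.*

(ii) *$Q=\Sigma$ if and only if every one-dimensional face of $\Sigma$ is contained in $E$.*

*Proof.* (i) Let $\ell\in\Sigma\setminus E$. The finitely many subspaces $\ell^\perp\cap m^\perp$, $m\in E$, are proper subspaces of $\ell^\perp$. For $y\in\ell^\perp$ outside all of them, $E\cap y^\perp$ is empty. Hence $\ell\notin Q$.

(ii) Suppose $Q=\Sigma$, and let $\ell$ belong to a one-dimensional face $G$. Choose $y$ with $G\cap y^\perp=\{\ell\}$. Write $\ell$ as a convex combination, with positive weights, of points of $E\cap y^\perp$. These points lie in the face $G$, so they equal $\ell$. Thus $\ell\in E$.

Conversely, suppose that all one-dimensional faces lie in $E$. Let $m$ be an extreme point of a section $\Sigma\cap y^\perp$. The face of $\Sigma$ which has $m$ in its relative interior has dimension at most one, since otherwise it would meet $y^\perp$ in a segment around $m$. Hence $m\in E$. Therefore $\Sigma\cap y^\perp=\operatorname{conv}(E\cap y^\perp)$ for every $y$, and $Q=\Sigma$. □

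The argument on faces in (ii) is classical [7]. The property $Q=\Sigma$ is a conic relative of the $2$-convexity studied in [1].

## 4. Classification of robust counterparts

Let $\mathcal U$ be a nonempty compact space, and let $f:X\times\mathcal U\to\mathbb R^n$ be continuous and $C$-quasiconvex in its first variable. The robust counterpart (RC) is the problem
$$\begin{array}{ll}\text{Minimize}&f(x,\mathcal U),\\ \text{subject to}&x\in F.\end{array}$$
Its meaning depends on how outcome sets are compared.

**Definition 4.1.** A *robust order* is an irreflexive and transitive relation $\prec$ on $\mathcal K$ with the following properties.

(R1) If $A'\le^uA\prec B\le^uB'$, then $A'\prec B'$.

(R2) If $A<^uB$, then $A\prec B$. The converse holds when $A$ and $B$ are singletons.

(R3) If $A\prec B$, then $A+\varepsilon e\prec B$ for some $\varepsilon>0$.

The relation $<^u$ is a robust order, and it gives the set-based counterpart. For every compact $W$ with $E\subset W\subset\Sigma$, another robust order is defined by
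$$A\prec_WB\iff h_A(\ell)<h_B(\ell)\quad\text{for all }\ell\in W.$$
The order $\prec_\Sigma$ means $A\subset\operatorname{conv}B-\operatorname{int}C$, and gives the hull-based counterpart. For $C=\mathbb R^n_+$, the order $\prec_E$ gives the point-based counterpart of [16] and [21, Definition 4.1].

**Definition 4.2.** A point $x$ *dominates* $x_0$ if $f(x,\mathcal U)\prec f(x_0,\mathcal U)$. A point $x_0\in F$ is a *$\prec$-solution* if no point of $F$ dominates it.

The order $\prec$ has *$k$-surrogate duality* if, for every problem (RC) satisfying (CQ) and every $\prec$-solution $x_0$, there are $(v_1,\lambda_1),\dots,(v_k,\lambda_k)\in\mathcal V\times K^+$ such that no point of $\bigcap_{j=1}^kF_{(v_j,\lambda_j)}$ dominates $x_0$. For $k=1$, we simply speak of *surrogate duality*.

The intersection contains $F$, so such multipliers certify that $x_0$ is a solution. The use of several surrogate constraints goes back to Glover [11]; see also [18].

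**Proposition 4.3.** *Every robust order is contained in $\prec_E$.*

*Proof.* Let $A\prec B$, and choose $\varepsilon>0$ with $A+\varepsilon e\prec B$. For an extreme point $\ell$ of $\Sigma$, Lemma 2.2 gives $y$ with $B\subset y-C$ and $\langle\ell,y\rangle<h_B(\ell)+\varepsilon/2$. For $a\in A$, (R1) gives $\{a+\varepsilon e\}\prec\{y\}$, so $\langle\ell,a\rangle+\varepsilon<\langle\ell,y\rangle$ by (R2). Thus $h_A\le h_B-\varepsilon/2$ at the extreme points of $\Sigma$, and on $E$ by continuity. □

The next lemma reduces any failure to contain $\prec_Q$ to a configuration which can be realized along a line.

**Lemma 4.4.** *Let $\prec$ be a robust order which does not contain $\prec_Q$. Then there are a finite set $A$, points $a,b\in A$, a point $z$ and $\varepsilon>0$, all rational, such that*
$$z+\varepsilon e\in I(a,b),\qquad A\cup\{z\}\not\prec A+\varepsilon e.\tag{4.1}$$

*Proof.* We first find real data with $z\in I(a,b)$ and $A\cup\{z\}\not\prec A+\varepsilon e$. Suppose that there are none. Then (R3) and transitivity give, for finite $A$,
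$$A\prec B,\quad a,b\in A,\quad z\in I(a,b)\quad\Longrightarrow\quad A\cup\{z\}\prec B.\tag{4.2}$$

Let $A'\prec_QB$, and choose $\delta>0$ with $h_{A'}+4\delta\le h_B$ on $Q$. By compactness, there are finite sets $A_0\subset A'$ and $B_0\subset B$ with $A'\le^uA_0+\delta e$ and $B\le^uB_0+\delta e$. Define
$$D_0=B_0-\delta e,\qquad D_{j+1}=\bigcup_{a,b\in D_j}I(a,b),\qquad D=\bigcup_{j\ge0}D_j.$$
The sets $D_j$ increase, so $D$ is stable.

We claim that $T\prec B$ for every nonempty finite $T\subset D_j$. For $j=0$, this is (R2). If $T\subset D_{j+1}$, choose a finite $T'\subset D_j$ such that each point of $T$ lies in some $I(a,b)$ with $a,b\in T'$. By induction, $T'\prec B$. Adding the points of $T$ one at a time by (4.2), and then using (R1), we obtain $T\prec B$.

For $w\in A_0$ and $\ell\in Q$, we have
$$\langle\ell,w+2\delta e\rangle\le h_B(\ell)-2\delta\le h_{D_0}(\ell).$$
Theorem 3.3 gives $A_0+\delta e\subset D$. Hence $A_0+\delta e\prec B$, and $A'\prec B$ by (R1). Thus $\prec$ contains $\prec_Q$, a contradiction.

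Now take such real data and a rational $\delta\in(0,\varepsilon/4]$. Since $C$ is solid, we can choose rational points $\tilde w$, for $w\in A$, and $\tilde z$ with
$$w+2\delta e\le_C\tilde w\le_Cw+3\delta e,\qquad z\le_C\tilde z\le_Cz+\delta e.$$
Put $\tilde A=\{\tilde w\mid w\in A\}$. Then $\tilde z+\delta e\in I(\tilde a,\tilde b)$. Moreover, $A\cup\{z\}\le^u\tilde A\cup\{\tilde z\}$ and $\tilde A+\delta e\le^uA+\varepsilon e$. By (R1), the data $\tilde A,\tilde a,\tilde b,\tilde z,\delta$ satisfy (4.1). □

Fix data as in Lemma 4.4. Let $\Gamma$ be a set of nonempty clauses in $N$ Boolean variables, each with at most $r$ literals, and put $\theta=1/(4r)$. At $x\in[0,1]^N$, a positive literal has the value $x_j$ and a negative literal has the value $1-x_j$. Let $\sigma_\gamma(x)$ be the sum of the values of the literals of $\gamma$. Define the polytope
$$F_\Gamma=\{(t,x)\in[0,1]\times[0,1]^N\mid\forall\gamma\in\Gamma,\ \sigma_\gamma(x)\ge t/2\},$$
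which contains the origin. Let $\mathcal U$ be the disjoint union of $A$ and $\{1,\dots,N\}$. Using the path $p_\theta$ through $a,z,b$, put
$$f((t,x),u)=\begin{cases}u+\varepsilon\kappa(t)e,&u\in A,\\ p_\theta(x_u),&u\in\{1,\dots,N\}.\end{cases}\tag{4.3}$$
This function is continuous, piecewise affine and $C$-quasiconvex in $(t,x)$.

**Lemma 4.5.** *Every point $(1,x)$ with $x\in\{0,1\}^N$ dominates the origin. The origin is a $\prec$-solution on $F_\Gamma$ if and only if $\Gamma$ is unsatisfiable.*

*Proof.* Put $B=A+\varepsilon e$. The outcome set of the origin is $B\cup\{a\}$, and $B\le^uB\cup\{a\}\le^uB$. By (R1), a point dominates the origin exactly when its outcome set precedes $B$.

The outcome set of $(1,x)$ with $x\in\{0,1\}^N$ is $A$, and $A\prec B$ by (R2). If $x$ satisfies $\Gamma$, this point lies in $F_\Gamma$.

Conversely, let $(t,x)\in F_\Gamma$ dominate the origin. If $t\le1/2$, its outcome set contains $B$, which contradicts (R1) and irreflexivity. If some $x_j\in[\theta,1-\theta]$, then $A\cup\{z\}\le^uf((t,x),\mathcal U)$, which contradicts (R1) and (4.1). So $t>1/2$, and no $x_j$ lies in $[\theta,1-\theta]$.

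Every clause has $\sigma_\gamma(x)>1/4$. It therefore has a literal of value greater than $\theta$, and hence greater than $1-\theta$. Rounding $x$ gives a satisfying assignment. □

**Theorem 4.6.** *Let $\prec$ be a robust order which does not contain $\prec_Q$. There is a constant $c$ with the following property. For every $N\ge1$, there are a problem (RC) with $N+1$ variables, $N+c$ scenarios and linear constraints, and a $\prec$-solution $x_0$, such that every intersection of fewer than $2^N$ sets $F_{(v,\lambda)}$ contains a point which dominates $x_0$.*

*Proof.* Put $c=|A|$, and let $\Gamma$ consist of all $2^N$ clauses in which each variable occurs exactly once. This set is unsatisfiable. By Lemma 4.5, the origin is a solution, and it is dominated by the $2^N$ points $(1,x)$ with $x\in\{0,1\}^N$.

The midpoint of two distinct such points has some $x_j=1/2$, so it belongs to $F_\Gamma$. By (2.1), each $F_{(v,\lambda)}$ omits at most one of the $2^N$ points. □

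The polytope in this proof is a variant of the cropped cube of [4]. Counting by midpoints is the hiding set argument of [13].

We can now prove the classification.

**Theorem 4.7.** *Let $\prec$ be a robust order and $k\ge1$. The following are equivalent:*

(i) *$\prec$ has $k$-surrogate duality;*

(ii) *for every $B\in\mathcal K$, there are lower semicontinuous functions $\beta_1,\dots,\beta_k:Q\to[-\infty,\infty]$ such that, for all $A\in\mathcal K$,*
$$A\prec B\iff\exists j\ \ \forall\ell\in Q,\ \ h_A(\ell)<\beta_j(\ell).$$

*If these conditions hold, then $\prec$ contains $\prec_Q$ and is contained in $\prec_E$.*

*Proof.* Assume (ii). Let $x_0$ be a solution of a problem satisfying (CQ), and take the functions $\beta_j$ for $B=f(x_0,\mathcal U)$. The set of points which dominate $x_0$ is the union of the sets
$$G_j=\{x\in X\mid\forall u\in\mathcal U,\ \forall\ell\in Q,\ \langle\ell,f(x,u)\rangle<\beta_j(\ell)\}.$$
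Each $G_j$ is convex by Theorem 3.2. It is open because $\mathcal U\times Q$ is compact and $\beta_j$ is lower semicontinuous. It is also disjoint from $F$.

We now separate as in [21]. If $G_j\neq\emptyset$, there are $x^*$ and $\alpha$ with $\langle x^*,\cdot\rangle\le\alpha$ on $F$ and $\langle x^*,\cdot\rangle>\alpha$ on $G_j$. By (CQ), some $F_{(v_j,\lambda_j)}$ is disjoint from $G_j$. If $G_j=\emptyset$, any pair $(v_j,\lambda_j)$ will do. This proves (i).

Assume (i). By Theorem 4.6, $\prec$ contains $\prec_Q$. Together with Proposition 4.3, this gives the last assertion. Fix $B$, and put $\mathcal A=\{A\in\mathcal K\mid A\prec B\}$.

*Step 1. Any $A_1,\dots,A_m\in\mathcal A$ can be coloured with $k$ colours so that the union of each nonempty colour class belongs to $\mathcal A$.*

Call a nonempty $J\subset\{1,\dots,m\}$ *bad* if $\bigcup_{i\in J}A_i\notin\mathcal A$. Let $x^1,\dots,x^m$ be the unit vectors of $\mathbb R^m$, and $x^J$ the barycentre of $\{x^i\mid i\in J\}$. Describe the polytope
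$$F=\operatorname{conv}\bigl(\{0\}\cup\{x^J\mid J\text{ is bad}\}\bigr)$$
by linear constraints.

Let $\mathcal U$ be the disjoint union of $B,A_1,\dots,A_m$. Choose $R>0$ with $w-Re\le_Cw'$ for all points $w,w'$ of these sets. Put $\theta=1/(m2^{m+1})$, $t(x)=x_1+\dots+x_m$, and
$$f(x,u)=\begin{cases}u-R\,(1-\kappa(t(x)))\,e,&u\in B,\\ u-R\,\kappa(x_i/\theta)\,e,&u\in A_i.\end{cases}$$
This function is continuous and $C$-quasiconvex in $x$. By the choice of $R$,
$$B\le^uf(0,\mathcal U)\le^uB,\qquad f(x^i,\mathcal U)\le^uA_i.$$
So $x$ dominates $0$ exactly when $f(x,\mathcal U)\prec B$, and every $x^i$ dominates $0$.

Let $x\in F$, and write $x=\sum_{J\text{ bad}}c_Jx^J$ with $c_J\ge0$. Then $\sum_Jc_J=t(x)$. If $t(x)\le1/2$, then $f(x,\mathcal U)\supset B$. Otherwise, some bad $J$ has $c_J\ge2^{-m-1}$. Then $x_i\ge\theta$ for all $i\in J$, so $f(x,\mathcal U)\supset\bigcup_{i\in J}A_i$. In both cases, (R1) shows that $x$ does not dominate $0$. Hence $0$ is a solution.

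By (i), there are $k$ sets $F_{(v_j,\lambda_j)}$ such that each $x^i$ lies outside one of them. Give $A_i$ the first colour $j$ with $x^i\notin F_{(v_j,\lambda_j)}$. If $J$ is a nonempty colour class, then $x^J\notin F$ by (2.1). Thus $J$ is not bad, which proves Step 1.

*Step 2. Construction of the functions $\beta_j$.*

We use the compactness argument of [5]. For a finite subfamily of $\mathcal A$, consider the maps $\mathcal A\to\{1,\dots,k\}$ which colour it as in Step 1. They form a nonempty closed subset of the compact space $\{1,\dots,k\}^{\mathcal A}$. By (R1), this subset shrinks as the subfamily grows. Hence there is a colouring $\chi$ of $\mathcal A$ for which every nonempty finite union of sets of one colour belongs to $\mathcal A$. Put
$$\beta_j(\ell)=\sup\{h_{A'}(\ell)\mid A'\in\mathcal A,\ \chi(A')=j\}.$$
These functions are lower semicontinuous.

If $A\prec B$, then $A+\varepsilon e\in\mathcal A$ for some $\varepsilon>0$. For its colour $j$, we have $h_A<\beta_j$ on $Q$.

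Conversely, let $h_A<\beta_j$ on $Q$. Since $Q$ is compact, there are finitely many sets of colour $j$ whose union $A'$ satisfies $h_A<h_{A'}$ on $Q$. Then $A\prec_QA'\prec B$. Since $\prec$ contains $\prec_Q$ and is transitive, $A\prec B$. □

**Corollary 4.8.**

(i) *The orders $\prec_Q$ and $\prec_E$ have surrogate duality. If a robust order $\prec$ has $k$-surrogate duality for some $k$, then every $\prec_E$-solution is a $\prec$-solution, and every $\prec$-solution is a $\prec_Q$-solution.*

(ii) *Exactly one robust order has surrogate duality if and only if $Q=E$. In that case, and in particular for polyhedral $C$, no robust order other than $\prec_E$ has $k$-surrogate duality for any $k$.*

(iii) *If $Q=\Sigma$, the hull-based order $\prec_\Sigma$ has surrogate duality. Otherwise it has $k$-surrogate duality for no $k$.*

(iv) *If $n\ge2$, the set-based order $<^u$ has $k$-surrogate duality for no $k$.*

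*Proof.* For $W=E$ or $W=Q$, apply Theorem 4.7 with $\beta_1=h_B$ on $W$ and $\beta_1=\infty$ elsewhere. Together with the last assertion of that theorem, this gives (i).

Let $W\subset\Sigma$ be compact with $E\subset W$, let $\ell\in\Sigma\setminus W$, and let $B$ be the closed unit ball of $\ell^\perp$. Then $\{0\}\prec_WB$, while $h_B(\ell)=0$. Thus $\prec_E$ strictly contains $\prec_Q$ if $Q\ne E$, and $\prec_Q$ strictly contains $\prec_\Sigma$ if $Q\neq\Sigma$. Now (ii) and (iii) follow from Theorem 4.7 and Proposition 3.5.

For (iv), choose $y\notin C\cup(-C)$. For small $\delta>0$, the relation $\{-\delta e\}\prec_Q\{y,-y\}$ holds, but $\{-\delta e\}<^u\{y,-y\}$ does not. □

**Remark 4.9.** The duality for $\prec_Q$ has the usual min-max form. For $x_0\in F$, put
$$\psi(x)=\max_{u\in\mathcal U,\ \ell\in Q}\bigl\{\langle\ell,f(x,u)\rangle-h_{f(x_0,\mathcal U)}(\ell)\bigr\}.$$
Then $\psi(x_0)=0$, and $x$ dominates $x_0$ exactly when $\psi(x)<0$. So, under (CQ), $x_0$ is a $\prec_Q$-solution if and only if
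$$\max_{v\in\mathcal V,\lambda\in K^+}\ \inf_{x\in S}\{\psi(x)\mid\lambda\circ g(x,v)\le0\}=0.$$

No robust order permits a weaker constraint qualification for duality with one surrogate constraint. Indeed, let $\langle x^*,\cdot\rangle\le\alpha$ on $F$, and take $f(x)=-\max\{\langle x^*,x\rangle,\alpha\}e$, as in the proof of [21, Theorem 3.7]. By (R2), the points which dominate a point of $F$ are exactly those with $\langle x^*,x\rangle>\alpha$. Hence surrogate duality for these objectives implies (CQ).

## 5. Discussion

We first show that, for polyhedral cones, the dividing line for duality is also the dividing line for computation.

Fix $C$ and a robust order $\prec$. An instance of the *optimality test* consists of a rational polytope $F$ given by inequalities, a rational point $x_0\in F$, and finitely many scenarios. In each scenario, the objective is a continuous, piecewise affine, $C$-quasiconvex function of one coordinate, given by rational data. The question is whether $x_0$ is a $\prec$-solution.

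**Theorem 5.1.** *If $\prec$ does not contain $\prec_Q$, its optimality test is coNP-hard. If $C$ is a rational polyhedral cone, the test is solvable in polynomial time for $\prec_E$, and is coNP-hard for every other robust order.*

*Proof.* Apply Lemma 4.5 with $r=3$. The data of Lemma 4.4 are rational and independent of $\Gamma$. We thus obtain a polynomial reduction from the complement of 3-SAT, and 3-SAT is NP-complete [14].

If $C$ is polyhedral, then $Q=E$. By Proposition 4.3, no robust order other than $\prec_E$ contains $\prec_Q$. For $\prec_E$, domination of $x_0$ is expressed by the finitely many conditions
$$\langle\ell,f(x,u)\rangle<h_{f(x_0,\mathcal U)}(\ell)\qquad(\ell\in E,\ u\in\mathcal U).$$
Each confines one coordinate to an open interval, which can be computed in polynomial time. Linear programming decides whether these conditions have a solution in $F$. □

The same alternative holds for multiobjective linear-fractional programs.

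**Theorem 5.2.** *Let $C=\mathbb R^n_+$. Suppose we are given a rational polytope $F$, a finite rational set $B$, and finitely many scenarios whose objective components are rational linear-fractional functions with denominators positive on $F$. The problem of deciding whether $f(x,\mathcal U)\prec B$ for some $x\in F$ is solvable in polynomial time for the point-based order. It is NP-hard for every other robust order.*

*Proof.* For the point-based order, clearing denominators gives a system of linear inequalities.

For any other order, take the data of Lemma 4.4. Then $z_i<\max\{a_i,b_i\}$ for every $i$. Put $\mu(s)=Ms/(1+(M-1)s)$, and
$$q_i(s)=\begin{cases}a_i+(b_i-a_i)\mu(s),&a_i\le b_i,\\ b_i+(a_i-b_i)\mu(1-s),&a_i>b_i.\end{cases}$$
Then $q(0)=a$ and $q(1)=b$. For a large fixed integer $M$, we have $z\le_Cq(s)$ on $[1/3,2/3]$.

Given a 3-SAT instance $\Gamma$, let $F=\{x\in[0,1]^N\mid\forall\gamma\in\Gamma,\ \sigma_\gamma(x)\ge1\}$ and $B=A+\varepsilon e$. Use the constant objectives $u\in A$ and the objectives $q(x_j)$, $j=1,\dots,N$.

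A satisfying assignment has the outcome set $A\prec B$. Conversely, let $x\in F$ and $f(x,\mathcal U)\prec B$. By (4.1), no $x_j$ lies in $[1/3,2/3]$. Each clause has a literal of value at least $1/3$, and hence greater than $2/3$. Rounding gives a satisfying assignment. □

Next, we look at particular cones.

**Example 5.3.** Let $C=\mathbb R^n_+$ with $n\ge2$. The counterpart used in [21] is the only one with surrogate duality. Section 5 of [21] observes that one particular scalarization misses some set-based solutions. Corollary 4.8 shows that the obstruction does not depend on the scalarization: the surrogate certificate itself need not exist.

For a Lorentz cone of dimension $n\ge3$, the base $\Sigma$ can be taken to be a ball of dimension at least two. For a positive semidefinite cone, the faces of $\Sigma$ have dimensions $r(r+1)/2-1$. In neither case is there an edge, so $Q=\Sigma$. For the second cone, this also follows from Dines' theorem [6]. Thus the hull-based counterpart, which fails for $\mathbb R^n_+$, has surrogate duality for these cones, and has the largest solution set among the counterparts which do.

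For non-polyhedral cones, every value of $k$ in Theorem 4.7 can occur.

**Example 5.4.** Let $C$ be a Lorentz cone of dimension at least three, and choose distinct $\ell_1,\dots,\ell_k\in Q\setminus E$. Put $\phi(A)=\min_jh_A(\ell_j)$. Define $A\prec B$ by the two conditions $A\prec_EB$ and $\phi(A)<\phi(B)$. This is a robust order. It satisfies Theorem 4.7(ii), with $\beta_j$ equal to $h_B$ on $E$, to $\phi(B)$ at $\ell_j$, and to $\infty$ elsewhere.

Let $T_j$ be the closed unit ball of $\ell_j^\perp$, and put $A_j=T_j-\delta e$ and $B=RT_1$. For small $\delta>0$ and large $R$, we have $A_j\prec B$ for all $j$. For $i\ne j$, however, $\phi(A_i\cup A_j)>0=\phi(B)$, so $A_i\cup A_j\not\prec B$. Hence no two of the $A_j$ can meet the same system of bounds in Theorem 4.7(ii), and $k-1$ surrogate constraints do not suffice.

**Remark 5.5.** The negative results also apply to solution concepts which are not defined by pairwise domination. Let a rule select a subfamily $\operatorname{Sol}(\mathcal A)$ from each family $\mathcal A\subset\mathcal K$. Assume that a selected set stays selected when its competitors become worse. Precisely, assume that $B\in\operatorname{Sol}(\mathcal A)$ implies $B\in\operatorname{Sol}(\mathcal A')$ whenever $B\in\mathcal A'$ and each $A'\in\mathcal A'$ satisfies $A\le^uA'$ for some $A\in\mathcal A$. Assume also that the relation $B\notin\operatorname{Sol}(\{A,B\})$ is a robust order which does not contain $\prec_Q$.

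Consider the objective (4.3). If $\Gamma$ is unsatisfiable, the proof of Lemma 4.5 shows that every outcome set on $F_\Gamma$ lies above $A+\varepsilon e$ or above $A\cup\{z\}$ in the relation $\le^u$. So the origin is selected. It is not selected from any feasible set containing a point $(1,x)$ with $x\in\{0,1\}^N$. Therefore the lower bound $2^N$ and the coNP-hardness hold for this rule as well.

## 6. Conclusion

We have classified the robust orders with $k$-surrogate duality for every $k$ and every solid, pointed, closed convex cone in $\mathbb R^n$. The classification is expressed through the set $Q$ of linear functionals which preserve $C$-quasiconvexity. For polyhedral cones, surrogate duality singles out one robust counterpart, and all the others have coNP-hard optimality tests. For general cones, $\prec_Q$ gives the largest solution set compatible with surrogate duality.

These results concern weak efficiency and comparisons of outcome sets. They do not cover concepts such as regret, which use the identity of the scenarios, and we make no claim of polynomial-time solvability for non-polyhedral cones.
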